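# Classification of Conditional Tests for Belief Withdrawal on Bonanno's Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonanno defines AGM contraction by a test: $\psi$ survives the removal of $\phi$ when the agent believes both $\psi$ and the conditional $\neg\phi>\psi$. We ask which other tests would do. A test is any Boolean combination of beliefs in formulas built from $\phi$ and $\psi$ by Boolean connectives and conditionals, with nested conditionals interpreted by Bonanno's extension of the selection function. Up to equivalence, exactly six tests satisfy, on all of his frames, the AGM postulates other than Recovery. Two of them ignore the selection function. The others define Bonanno's contraction, systematic withdrawal, severe withdrawal, and an operator between the last two, which we call tie withdrawal. Of these four, only Bonanno's satisfies Recovery. If the two supplementary postulates are also dropped, there are exactly twelve tests without nesting and infinitely many with nesting. For finitely many atoms, we characterize tie withdrawal by postulates.

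## 1 Introduction

An agent who gives up a belief has to decide which other beliefs go with it. Suppose that an auditor believes three clerks to be honest and then loses her reason for trusting the first. Should she go on trusting the other two? The contraction of Alchourrón, Gärdenfors and Makinson [1] offers one way of deciding. Systematic withdrawal [14] and severe withdrawal [15], which reject the Recovery postulate, offer others.

Bonanno [4] proposed that the decision be read off the agent's beliefs about conditionals. His frames combine a belief relation with a selection function in the tradition of Stalnaker [16] and Lewis [12]. The agent keeps $\psi$, when giving up $\phi$, if

$$\mathbb B\psi\wedge\mathbb B(\neg\phi>\psi). \tag{1}$$

He showed that this test satisfies the AGM postulates. It is, however, only one of infinitely many formulas that could be used. The agent might consult other antecedents, nested conditionals, or disjunctions of conditionals of which she believes neither disjunct.

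We hold the frames fixed and determine all the tests that satisfy the AGM postulates, with or without Recovery. Tests may mention only $\phi$ and $\psi$. They may nest conditionals, interpreted as suggested in [4], but not the belief operator. With Recovery, the only alternative to (1) is full meet contraction, which does not depend on the selection function. Without Recovery, exactly four operators depend on that function. Three of them are the ones named above. The fourth relies on a condition in Bonanno's frames that is stronger than (1) requires, and it ceases to be deductively closed when that condition is weakened to what (1) needs.

## 2 Withdrawal functions

Let $\texttt{At}$ be a countable set of at least three atoms, $\Phi_0$ the set of Boolean formulas over it, and $Cn$ classical consequence. For a consistent and deductively closed $K\subseteq\Phi_0$, the AGM postulates on the sets $K\div\phi$ are the following.

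- (K−1) [Closure] $K\div\phi=Cn(K\div\phi)$.
- (K−2) [Inclusion] $K\div\phi\subseteq K$.
- (K−3) [Vacuity] $\phi\notin K$ implies $K\subseteq K\div\phi$.
- (K−4) [Success] $\phi\in K\div\phi$ only if $\phi$ is a tautology.
- (K−5) [Recovery] $\phi\in K$ implies $K\subseteq Cn((K\div\phi)\cup\{\phi\})$.
- (K−6) [Extensionality] $K\div\phi=K\div\psi$ for logically equivalent $\phi,\psi$.
- (K−7) [Conjunctive overlap] $(K\div\phi)\cap(K\div\psi)\subseteq K\div(\phi\wedge\psi)$.
- (K−8) [Conjunctive inclusion] $\phi\notin K\div(\phi\wedge\psi)$ implies $K\div(\phi\wedge\psi)\subseteq K\div\phi$.

A function satisfying (K−1)–(K−4) and (K−6) is a *withdrawal* [13]. The last two postulates are called *supplementary*.

## 3 A classification of conditional tests

**Definition 1** ([4]). A *frame* $\langle S,s_@,\mathcal B,f\rangle$ consists of a set of states $S$, an actual state $s_@$, a serial relation $\mathcal B$ on $S$, and a selection function $f$. Put $B=\mathcal B(s_@)$. The set $f(s,E)$ is defined for every $s\in B$ and every nonempty event $E\subseteq S$, subject to these conditions:

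- (a) $\varnothing\ne f(s,E)\subseteq E$.
- (b) If $s\in E$, then $s\in f(s,E)$.
- (c) If $E$ meets $B$, then $f(s,E)\subseteq B$.
- (d) If $E$ meets $F$, then $f(s,E)\cap F\subseteq f(s,E\cap F)$.
- (e) Suppose that $B_{EF}=\{t\in B:f(t,E)\cap F\neq\varnothing\}$ is nonempty.
  - (e.1) If $s\in B_{EF}$, then $f(s,E\cap F)\subseteq f(s,E)\cap F$.
  - (e.2) If $s\notin B_{EF}$, then $f(s,E\cap F)\subseteq f(t,E\cap F)$ for some $t\in B_{EF}$.

Following the footnote to Definition 2 of [4], we extend $f$ to all states by taking any map $g:S\to B$ that fixes $B$ pointwise and setting $f(x,E)=f(g(x),E)$. A *model* is a frame together with such a map and a valuation.

*Conditional formulas* are built from atoms by Boolean connectives and $>$, with arbitrary nesting. Write $\Vert\alpha\Vert$ for the truth set of $\alpha$. Then $\alpha>\beta$ is true at $x$ when $\Vert\alpha\Vert=\varnothing$ or $f(x,\Vert\alpha\Vert)\subseteq\Vert\beta\Vert$, and $\mathbb B\alpha$ is true at $s_@$ when $B\subseteq\Vert\alpha\Vert$. The belief set of the model is $K=\{\phi\in\Phi_0:B\subseteq\Vert\phi\Vert\}$.

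**Definition 2.** A *test* $\theta(p,q)$ is a Boolean combination of formulas $\mathbb B\alpha$, where each $\alpha$ is a conditional formula in the atoms $p,q$. It is *flat* if no conditional occurs inside another. In each model it defines the partial function

$$K\div\phi=\{\psi\in\Phi_0:\ s_@\models\theta(\phi,\psi)\}\qquad(\phi\in\Phi_0,\ \Vert\neg\phi\Vert\ne\varnothing).$$

Two tests are *equivalent* if they define the same function in every model. A test *satisfies* a postulate if, in every model, all instances that involve only defined values hold. A *withdrawal test* is one that satisfies (K−1)–(K−4).

Every test satisfies (K−6), and flat tests do not depend on $g$.

To describe the possible tests we use some facts proved in the Appendix (Lemma 1). Each $s\in B$ has a total preorder $\preceq_s$ whose least elements in $E$ form $f(s,E)$. There is also an ordinal *rank* $\rho$ on states, least exactly on $B$, such that

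$$\bigcup_{s\in B}f(s,E)=m(E):=\{x\in E:\rho(x)=\rho(E)\},\qquad\text{where }\rho(E)=\min_{x\in E}\rho(x). \tag{2}$$

The states of a given rank form a *level*. Two states are *tied*, written $x\approx y$, if $x\sim_s y$ for some $s\in B$. Tied states belong to the same level, but $\approx$ need not be transitive.

Abbreviate $(\neg p\vee\neg q)>p$ by $\lambda$ and $(\neg p\vee\neg q)>\neg p$ by $\gamma$. For $i\in\{0,1\}$ and $j\in\{0,\dots,5\}$, let

$$\theta_{ij}=\mathbb Bq\wedge\big(\mathbb Bp\rightarrow(\iota_i\wedge\xi_j)\big),$$

with the conjuncts listed below. When a believed formula $\phi$ is given up, the agent comes to consider further states possible. The last column lists them, with $N=\Vert\neg\phi\Vert$ (see Lemma 2).

| Conjunct | Formula | States added to $B$ |
|---|---|---|
| $\iota_0$ | $\mathbb B(\neg p>q)$ | $I_0=m(N)$ |
| $\iota_1$ | $\mathbb B((\neg p\wedge\neg q)>\bot)$ | $I_1=N$ |
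| $\xi_0$ | $\top$ | $X_0=\varnothing$ |
| $\xi_1$ | $\neg\mathbb B\lambda$ | $X_1=\{x:\rho(x)<\rho(N)\}$ |
| $\xi_2$ | $\neg\mathbb B\lambda\wedge\mathbb B(\lambda\vee\gamma)$ | $X_2=X_1\cup\{x\notin N:x\approx y\text{ for some }y\in m(N)\}$ |
| $\xi_3$ | $\mathbb B\neg\lambda$ | $X_3=\{x:\exists s\in B\ \forall y\in N\ x\prec_s y\}$ |
| $\xi_4$ | $\mathbb B\gamma$ | $X_4=\{x\notin N:\rho(x)\le\rho(N)\}$ |
| $\xi_5$ | $\mathbb B((p\wedge\neg q)>\bot)$ | $X_5=S\setminus N$ |

By (c), $\theta_{00}$ is equivalent to (1). All proofs are in the Appendix.

**Proposition 1.**

(A) *The twelve formulas $\theta_{ij}$ are pairwise inequivalent withdrawal tests, and every flat withdrawal test is equivalent to one of them. Those that satisfy Recovery are $\theta_{00}$ and $\theta_{10}$.*

(B) *There are infinitely many pairwise inequivalent tests that satisfy (K−1)–(K−6).*

Nesting therefore produces new operators. Our main result says that the supplementary postulates exclude all of them.

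**Proposition 2.**

(A) *A test satisfies all the AGM postulates, with the possible exception of Recovery, if and only if it is equivalent to one of*

$$\theta_{00},\quad\theta_{01},\quad\theta_{02},\quad\theta_{04},\quad\theta_{10},\quad\theta_{15}.$$

(B) *A test satisfies all eight postulates if and only if it is equivalent to $\theta_{00}$ or $\theta_{10}$.*

The functions defined by $\theta_{10}$ and $\theta_{15}$ do not depend on $f$. The first is full meet contraction. The second, whenever a belief is given up, keeps only what is true at every state. Among the others, $\theta_{01}$ is systematic withdrawal and $\theta_{04}$ is severe withdrawal, both relative to $\rho$.

The two propositions also show that, for flat tests, (K−1)–(K−6) already imply the supplementary postulates.

## 4 Tie withdrawal

We call the operator defined by $\theta_{02}$ *tie withdrawal*. When a believed $\phi$ is given up, it restores the most plausible $\neg\phi$-states, the states tied with them, and all strictly more plausible states. It coincides with systematic withdrawal when every $f(s,E)$ is a singleton, as in Stalnaker's semantics. It coincides with severe withdrawal when $f(s,E)$ does not depend on $s$, so that the agent has no uncertainty about conditionals.

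For an intermediate case, return to the auditor. Let the level just above $B$ consist of states $x,y,z$, at which only the first, only the second, and only the third clerk is dishonest. She entertains two closeness orders. In one, $x$ and $y$ are tied ahead of $z$. In the other, $y$ and $z$ are tied ahead of $x$. When she stops trusting the first clerk, (1) and systematic withdrawal preserve her trust in the other two. Severe withdrawal removes it from both. Tie withdrawal removes it from the second clerk and preserves it for the third.

This operator depends on the exact form of (e.2), which requires a single state $t$ to account for the whole of $f(s,E\cap F)$. Let (e.2′) be the weaker requirement that each member of $f(s,E\cap F)$ lie in $f(t,E\cap F)$ for some $t\in B_{EF}$, where $t$ may depend on the member.

**Proposition 3.**

(A) *If (e.2) is replaced by (e.2′) in Definition 1, the flat withdrawal tests satisfying (K−7) and (K−8) are, up to equivalence, those of Proposition 2(A) other than $\theta_{02}$. That test then violates Closure.*

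(B) *If (e.2) is deleted, they are just $\theta_{10}$ and $\theta_{15}$.*

Tie withdrawal can also be described without conditionals. Consider the following postulates, for non-tautological $\phi,\psi,\chi$.

- (T) If $\phi\in K\div(\phi\wedge\psi)$, then $\phi\in K\div(\phi\wedge\psi\wedge\chi)$.
- (W) If $\psi\in K\div\phi$, then $\phi\notin K\div(\phi\wedge\psi)$.
- (S) If $\psi\in K\div\phi$ and $\psi\notin K\div(\phi\wedge\psi)$, then $\phi\in K\div\psi$.

(T) is conjunctive trisection (see [11]). (W) says that whatever survives the removal of $\phi$ is at least as entrenched as $\phi$ (compare [14]). (S) says that survival is symmetric between equally entrenched beliefs.

**Proposition 4.** *Let $\texttt{At}$ be finite, let $K$ be consistent and deductively closed, and let $\div$ be defined on the non-tautologies. The following are equivalent.*

(A) *The function $\div$ is defined by $\theta_{02}$ in a model that has belief set $K$ and makes every consistent Boolean formula true somewhere.*

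(B) *The function $\div$ is a withdrawal satisfying (K−8), (T), (W) and (S).*

## 5 Related literature

Bonanno's later papers [5, 6] fix the test $\mathbb B(\phi>\psi)$ for revision and update, and identify frame conditions and modal axioms corresponding to the postulates. Condition (e.2′) is of the kind used there. Here it is the test that varies.

The closest result in spirit is due to Chandler and Booth [8]. They show that natural, restrained and lexicographic revision are the only iterated revision operators that satisfy the Darwiche–Pearl postulates together with certain independence and neutrality conditions. Our Lemma 4 plays the part of such a condition, and our talk of votes and profiles is likewise borrowed from social choice. Independence is not assumed here, however, and it fails for nested tests in general.

It is well known that AGM contraction and severe withdrawal can be defined by entrenchment comparisons involving only $\phi$ and $\psi$ [10, 15]. Meyer, Heidema, Labuschagne and Leenen [14] relate both operators to systematic withdrawal through preorders on worlds. What Proposition 2 adds is that the list of definable operators is exhaustive once tie withdrawal and the two degenerate cases are included.

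Booth, Chopra, Meyer and Ghose [7] axiomatize a broad family of removal operators in finite languages. A plausibility order selects the best $\neg\phi$-worlds, and a second relation determines which worlds accompany them. Tie withdrawal belongs to this family, and the proof of Proposition 4 uses their idea of recovering the second relation from the removal of single worlds. In our setting that relation is supplied by the agent's beliefs about conditionals. We are not aware of an earlier treatment of tie withdrawal in its own right.

Definability by a test is a real restriction. Ring withdrawal [9], which adds to $B$ just the level of the best $\neg\phi$-states, is defined by no test, by Lemma 5. Finally, the single-agent, factual case of the contraction of Belardinelli and Zhang [3] is $\theta_{10}$.

## 6 Conclusion

On Bonanno's frames, four tests depend on the selection function and satisfy the AGM postulates other than Recovery. For believed $p$ and $q$, they retain $q$ on giving up $p$ under the following conditions:

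1. AGM contraction: $\mathbb B(\neg p>q)$.
2. Systematic withdrawal: $\mathbb B(\neg p>q)\wedge\neg\mathbb B\lambda$.
3. Tie withdrawal: $\mathbb B(\neg p>q)\wedge\neg\mathbb B\lambda\wedge\mathbb B(\lambda\vee\gamma)$.
4. Severe withdrawal: $\mathbb B(\neg p>q)\wedge\mathbb B\gamma$.

For nested tests, our proof uses the way in which [4] extends $f$ beyond $B$. Other extensions, tests with nested belief operators, and a version of Proposition 4 for infinitely many atoms remain to be studied.

## A Appendix

A *ranking* is a total preorder in which every nonempty set has least elements. We use the following theorem of Arrow [2]. Suppose that $c$ assigns to each nonempty subset $E$ of a set a nonempty $c(E)\subseteq E$, and that $c(F)=c(E)\cap F$ whenever $F\subseteq E$ meets $c(E)$. Then $c$ selects the least elements under a ranking.

Tests depend on $s_@$ and $\mathcal B$ only through $B$. In the frames constructed below, $s_@$ is arbitrary and $\mathcal B(x)=B$ for all $x$.

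**Lemma 1.** *Conditions (a)–(e) hold if and only if each $f(s,\cdot)$, $s\in B$, selects the least elements under a ranking $\preceq_s$, and there is an ordinal rank $\rho$ with lowest level $B$ such that, for all $s\in B$:*

- (i) *$\rho(x)<\rho(y)$ implies $x\prec_s y$;*
- (ii) *$s$ is $\preceq_s$-least in $S$;*
- (iii) *each $\sim_s$-class within a level $L$ is contained in $f(t,L)$ for some $t\in B$.*

*In that case (2) holds.*

*Proof.* Assume (a)–(e). By (a), (d) and (e.1), Arrow's theorem applies to each $f(s,\cdot)$. It also applies to $c(E)=\bigcup_{s\in B}f(s,E)$. Indeed, let $F\subseteq E$ meet $c(E)$. Then (d) gives $c(E)\cap F\subseteq c(F)$, and (e) shows that each $f(s,F)$ is contained in some $f(t,E)$.

Let $\rho$ enumerate the classes of the ranking obtained from $c$. By (b) and (c), $c(S)=B$. Property (i) follows from $f(s,\{x,y\})\subseteq c(\{x,y\})$, and (ii) follows from (b). For (iii), apply (e) with $E=L$ and with $F$ the given class, noting that $c(L)=L$ and $f(s,F)=F$.

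Conversely, assume (i)–(iii). Only (e.2) is not immediate. If $B_{EF}\ne\varnothing$, then $E\cap F$ meets the lowest level $L$ that meets $E$. So $f(s,E\cap F)$ lies in a $\sim_s$-class within $L$, and hence in some $f(t,L)$. It is then contained in both $f(t,E)$ and $f(t,E\cap F)$, which proves (e.2).

In (2), the inclusion from left to right follows from (i), and the other from (iii). ∎

**The postulates in terms of events.** Fix a test $\theta$. In a frame equipped with a map $g$, and for events $N\neq\varnothing$ and $Y$, write $N\rhd Y$ if $\theta$ is false at $s_@$ when $\Vert\neg p\Vert=N$ and $\Vert\neg q\Vert=Y$. Thus

$$\psi\notin K\div\phi\iff\Vert\neg\phi\Vert\rhd\Vert\neg\psi\Vert .$$

Any three events can be the truth sets of atoms. Hence (K−$n$) amounts to the requirement that (E$n$) below always hold, where for $n=5$ we assume Closure.

- (E1) Not $N\rhd\varnothing$; and $N\rhd Y\cup Y'$ if and only if $N\rhd Y$ or $N\rhd Y'$.
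- (E2) If $Y$ meets $B$, then $N\rhd Y$.
- (E3) If $N$ meets $B$ and $Y$ does not, then not $N\rhd Y$.
- (E4) $N\rhd N$.
- (E5) If $N,Y,B$ are pairwise disjoint, then not $N\rhd Y$.
- (E7) For nonempty $N,N'$, if $N\cup N'\rhd Y$, then $N\rhd Y$ or $N'\rhd Y$.
- (E8) If $N\subseteq N'$, $N'\rhd N$ and $N\rhd Y$, then $N'\rhd Y$.

**Lemma 2.** *Let $R_{ij}(N)=B$ if $N$ meets $B$, and $R_{ij}(N)=B\cup I_i\cup X_j$ otherwise. For the test $\theta_{ij}$, $N\rhd Y$ holds exactly when $Y$ meets $R_{ij}(N)$. In particular, $\theta_{ij}$ is a withdrawal test.*

*Proof.* The claim is immediate if $N$ or $Y$ meets $B$, so suppose neither does. By (2), $\iota_i$ fails exactly when $Y$ meets $I_i$. Put $U=Y\setminus N$. It remains to show that $\xi_j$ fails exactly when $U$ meets $X_j$.

If $U$ is empty, then $\lambda$ is false and $\gamma$ is true everywhere, so every $\xi_j$ holds. Otherwise $\lambda$ holds at $s$ when $f(s,U\cup N)\subseteq U$, and $\gamma$ holds when $f(s,U\cup N)\subseteq N$. By (2), $\mathbb B\lambda$ says that $\rho(U)<\rho(N)$, and $\mathbb B\gamma$ says that $\rho(U)>\rho(N)$. This settles every case except $j=2$ with $\rho(U)\ge\rho(N)$.

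In that case $\xi_2$ fails exactly when some $f(s,U\cup N)$ meets both $U$ and $N$. If this happens, some $x\in U$ is tied with some $y\in m(N)$. Conversely, if such $x,y$ are tied, (iii) gives a state $t$ for which both are least in their level. Both then belong to $f(t,U\cup N)$.

Conditions (E1)–(E4) follow from the form of $R_{ij}$. ∎

**Pairs and profiles.** A *pair* $(U,Z)$ consists of two nonempty events such that $U,Z,B$ are pairwise disjoint. A test gives it two *verdicts*, each 0 or 1. The *outer* verdict is the truth value of $Z\rhd U$. The *inner* verdict is that of $U\cup Z\rhd U$.

The *vote* of a state $x$ is $+$ if $f(x,U\cup Z)\subseteq U$, is $-$ if $f(x,U\cup Z)\subseteq Z$, and is $\sim$ otherwise. The *profile* $\pi(U,Z)$ is the set of votes cast in $B$. Because of $g$, it is also the set of votes cast in $S$. By (2), the profile is $\{+\}$ exactly when $\rho(U)<\rho(Z)$, and $\{-\}$ exactly when $\rho(U)>\rho(Z)$.

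On a pair with profile $\pi$, the inner verdict of $\theta_{ij}$ is 1 unless $i=0$ and $\pi=\{-\}$. Its outer verdict is 1 in the following cases:

| $j=0$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ | $j=5$ |
|---|---|---|---|---|---|
| never | $\pi=\{+\}$ | $\pi=\{+\}$ or ${\sim}\in\pi$ | $+\in\pi$ | $\pi\ne\{-\}$ | always |

**Lemma 3.** *A withdrawal test that gives the same verdicts as $\theta_{ij}$ on all pairs is equivalent to $\theta_{ij}$.*

*Proof.* Conditions (E2) and (E3) settle the cases in which $N$ or $Y$ meets $B$. In the other cases, (E1) shows that $N\rhd Y$ holds exactly when $N\rhd Y\cap N$ or $N\rhd Y\setminus N$.

The first disjunct is false if $Y\cap N$ is empty and true if $Y\supseteq N$. Otherwise it is the inner verdict on $(Y\cap N,N\setminus Y)$. The second is false if $Y\setminus N$ is empty, and otherwise is the outer verdict on $(Y\setminus N,N)$.

The formula $\theta_{ij}$ obeys the same rules directly by its form, with the two disjuncts expressed by $\neg\iota_i$ and $\neg\xi_j$. ∎

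The *cells* of a pair are $U$, $Z$ and $S\setminus(U\cup Z)$. Call the pair *uniform* if $S$ can be partitioned into *packets* so that each packet

- lies within one cell,
- lies within one $\sim_s$-class for every $s\in B$, and
- contains a state casting each vote in the profile.

A pair with $\rho(U)\neq\rho(Z)$ is uniform, with singletons as packets.

**Lemma 4.** *Across all frames and maps $g$, the verdicts of a flat test depend only on the profile. For an arbitrary test, the same is true among uniform pairs.*

*Proof.* Fix one of the two kinds of verdict. It prescribes the values of $p,q$ on each cell. Let $O=S\setminus(U\cup Z)$, and let the *type* of a state consist of its cell and its vote. The types occurring in $B$ are exactly $(O,v)$ with $v\in\pi$. So it suffices to show that the truth set of each conditional formula $\alpha$ in the test consists of the states with types in a set $[\alpha]$ that depends only on $\pi$.

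If $E$ is a nonempty union of cells, the vote of $x$ determines which cells meet $f(x,E)$. Indeed, if $O\subseteq E$, only $O$ does, by (c). If $E=U\cup Z$, this is the definition of the vote. Otherwise $E$ is a single cell. This proves the claim for flat tests.

For a uniform pair, all types with votes in $\pi$ occur, and we argue by induction on formulas. The only nontrivial step is $\alpha>\beta$ with $[\alpha]\ne\varnothing$. Let $E$ be the union of the cells that occur in $[\alpha]$. The set $f(x,E)$ is a union of packets, each of which meets $\Vert\alpha\Vert$. By (d) and (e.1),

$$f(x,\Vert\alpha\Vert)=f(x,E)\cap\Vert\alpha\Vert .$$

The types in this set are exactly the members of $[\alpha]$ whose cell meets $f(x,E)$. Whether they all lie in $[\beta]$ is therefore determined by $[\alpha]$, $[\beta]$ and the vote of $x$. ∎

**Frames from tables.** A *table* consists of a finite set $P$ of points, divided into ordered levels, and a nonempty set $\mathcal R$ of rankings of $P$, called rows, that satisfy (i) and (iii). Take a nonempty set $P_0$ of additional points, by default a single one, and put

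$$S=(P_0\cup P)\times\mathcal R,\qquad B=P_0\times\mathcal R .$$

A state of $B$ with second coordinate $r$ ranks states by their first coordinates. It puts $P_0$ first, as one class, and then follows $r$. Let $g$ preserve the second coordinate. By Lemma 1 this is a frame.

Identify a point $x$ with the event $\{x\}\times\mathcal R$. Using these events as packets, every pair made up of points of $P$ is uniform. We write $xy$ for the union of the points $x$ and $y$, and display a row by listing its classes from closest to farthest. In tables with several rows, $x,y,z$ form one level. In a table with one row, each class is a level.

**Lemma 5.** *Every withdrawal test agrees on all uniform pairs with exactly one $\theta_{ij}$.*

*Proof.* By Lemma 4, the verdicts on uniform pairs are functions $\mathrm{out}(\pi)$ and $\mathrm{in}(\pi)$ of the profile. All seven profiles occur in the tables used below.

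*Outer verdicts.* Consider three tables.

| Rows | $\pi(x,z)$ | $\pi(y,z)$ | $\pi(xy,z)$ |
|---|---|---|---|
| $\langle xz,y\rangle,\ \langle yz,x\rangle$ | $\{\sim,-\}$ | $\{\sim,-\}$ | $\{\sim\}$ |
| $\langle x,z,y\rangle,\ \langle yz,x\rangle$ | $\{+,-\}$ | $\{\sim,-\}$ | $\{+,\sim\}$ |
| $\langle x,z,y\rangle,\ \langle yz,x\rangle,\ \langle z,x,y\rangle$ | $\{+,-\}$ | $\{\sim,-\}$ | $\{+,\sim,-\}$ |

Put $a=\mathrm{out}\{\sim,-\}$ and $b=\mathrm{out}\{+,-\}$. By (E1),

$$\mathrm{out}\{\sim\}=a,\qquad \mathrm{out}\{+,\sim\}=\mathrm{out}\{+,\sim,-\}=\max(a,b).$$

Add to the second table a first level $\{u\}$ and a last level $\{w\}$. Against $z$, the events $w$, $xw$, $yw$ and $uxyw$ have profiles $\{-\}$, $\{+,-\}$, $\{\sim,-\}$ and $\{+\}$. By (E1), both $a$ and $b$ are at least $\mathrm{out}\{-\}$ and at most $\mathrm{out}\{+\}$. So $(\mathrm{out}\{-\},a,b,\mathrm{out}\{+\})$ is one of

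$$0000,\quad 0001,\quad 0101,\quad 0011,\quad 0111,\quad 1111 .$$

These give the outer verdicts for $j=0,\dots,5$, respectively.

*Inner verdicts.* By (E1) and (E4), whenever $N$ is divided into finitely many parts, $N\rhd U$ holds for some part $U$. The profiles $\{\sim\}$, $\{+,-\}$ and $\{+,\sim,-\}$ are unchanged when the two events are exchanged. Their inner verdict is therefore 1.

In the table $\langle xy,z\rangle,\langle yz,x\rangle,\langle xz,y\rangle$, each point has profile $\{\sim,-\}$ against the other two. Hence $\mathrm{in}\{\sim,-\}=1$. Then $xyz\rhd x$, and so $xyz\rhd xy$, which gives $\mathrm{in}\{+,\sim\}=1$.

In the one-row table $\langle xy,z\rangle$ we have $\pi(x,yz)=\{\sim\}$. Again $xyz\rhd x$ and $xyz\rhd xy$, which now gives $\mathrm{in}\{+\}=1$.

Only $\mathrm{in}\{-\}$ remains free, and we take it as $i$. ∎

**Proof of Part (A) of Proposition 1.** By Lemma 2, the $\theta_{ij}$ are withdrawal tests. Their verdicts differ and all profiles occur, so they are pairwise inequivalent. By Lemmas 4 and 5, a flat withdrawal test agrees with some $\theta_{ij}$ on all pairs, and Lemma 3 gives equivalence. Finally, (E5) says that all outer verdicts are 0, that is, $j=0$. ∎

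**Proof of Part (B) of Proposition 1.** Let $\nu_0=q$ and $\nu_{n+1}=\neg p>\nu_n$. For the test $\mathbb Bq\wedge\mathbb B\nu_n$, the relation $N\rhd Y$ holds exactly when $Y$ meets $B\cup F_n$, where

$$F_0=B,\qquad F_{n+1}=\bigcup_{x\in F_n}f(x,N).$$

For $n\ge1$ we have $\varnothing\ne F_n\subseteq m(N)$, so (E1)–(E5) hold.

Now take a frame with two levels, $B=\{s_1,\dots,s_k\}$ and $N=\{x_1,\dots,x_k\}$. Let $s_l$ treat $B$ as one class and order $N$ linearly with $x_l$ first. Put $g(x_l)=s_{\max(l-1,1)}$. Then $F_n=\{x_1,\dots,x_{k-n+1}\}$ for $1\le n\le k$. Since $k$ is arbitrary, the tests are pairwise inequivalent. ∎

For Proposition 2 we must deal with pairs that are not uniform. The next lemma divides such a pair into uniform ones without changing its verdicts.

**Lemma 6.** *Let $(U,Z)$ have profile $\pi$, with $\rho(U)=\rho(Z)$. There is a frame, with a map $g'$, containing pairwise disjoint events $U_0,U_1,Z_0,Z_1$ such that:*

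1. *every test gives the pair $(U_0\cup U_1,Z_0\cup Z_1)$ the same verdicts as $(U,Z)$;*
2. *the four events have equal rank, and each $(U_a,Z_b)$ is a uniform pair with profile $\pi^*=\pi\cup\{+,-\}$.*

*Proof.* Let $L$ be the level of rank $\rho(U)$, so $L\neq B$. Fix $t\in B$, choosing one that votes $\sim$ if there is one. Put $V=\{0,1\}^2$ and $S'=S\times\{0,1\}\times V$, and let $h:S'\to S$ be the projection. Set

$$B'=h^{-1}B,\quad \rho'=\rho\circ h,\quad U_a=U\times\{a\}\times V,\quad Z_b=Z\times\{b\}\times V .$$

For $v=(a,b)$, define

$$H_v=(U_{1-a}\cup Z_{1-b})\cap h^{-1}L .$$

A state $(s,c,v)\in B'$ ranks $S'$ by comparing $h$-images under $\preceq_s$, with one change: the members of $H_v$ are moved to the end of their level and are ordered there by $\preceq_t$. Put $g'(x,c,v)=(g(x),c,v)$.

Every state of $S$ has a copy outside $H_v$. Hence, for nonempty $E\subseteq S$, the resulting selection function satisfies

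$$f'\big((x,c,v),h^{-1}E\big)=h^{-1}\big(f(x,E)\big)\setminus H_v, \tag{A1}$$

and $h$ maps this set onto $f(x,E)$.

Properties (i) and (ii) of Lemma 1 are inherited. For (iii), each new class has the form $h^{-1}C\setminus H_v$ or $h^{-1}C\cap H_v$, where $C$ is a class of an original ranking. Since $H_{(a,b)}$ and $H_{(1-a,1-b)}$ are disjoint, in either case the class lies in $h^{-1}C\setminus H_w$ for some $w\in V$. Let $L_C$ be the level of $C$, and choose $r\in B$ with $C\subseteq f(r,L_C)$. By (A1), the new class lies in $f'((r,0,w),h^{-1}L_C)$. So we have a frame.

Pull any valuation back along $h$. By (A1) and induction, the new truth set of each conditional formula is the preimage of its old truth set. Since $h(B')=B$, this proves the first claim.

For the second, all four events have the rank of $L$. Use the packets $\{(x,c)\}\times V$. Each lies in one cell of $(U_a,Z_b)$ and in one class of every new ranking. On that pair, the state $(x,c,v)$ votes

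- as $x$ does on $(U,Z)$, if $v=(a,b)$;
- $+$, if $v=(a,1-b)$;
- $-$, if $v=(1-a,b)$;
- as $t$ does on $(U,Z)$, if $v=(1-a,1-b)$.

By the choice of $t$, the votes in every packet are exactly those in $\pi^*$. ∎

**Proof of Proposition 2.** Part (B) follows from Part (A) and Proposition 1(A). We prove Part (A).

*The six tests satisfy (E7) and (E8).* For $\theta_{00},\theta_{01},\theta_{02},\theta_{04}$, the sets $R=R_{ij}$ of Lemma 2 satisfy

$$R(N)=\bigcup_{y\in m(N)}R(\{y\}),\qquad R(N)\cap N=m(N). \tag{A2}$$

Condition (E7) follows from $m(N\cup N')\subseteq m(N)\cup m(N')$. For (E8), if $N\subseteq N'$ and $N'\rhd N$, then $N$ meets $m(N')$. So $m(N)\subseteq m(N')$ and $R(N)\subseteq R(N')$.

For $\theta_{10}$ and $\theta_{15}$, the function $R$ preserves unions of nonempty events disjoint from $B$, which gives both conditions for such events. In (E7), if $N\cup N'$ meets $B$, then $R(N\cup N')=B\subseteq R(N)$. In (E8), if $N'$ meets $B$ and $N'\rhd N$, then $N$ meets $B$, so $R(N)=R(N')=B$.

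*No other test does.* Let $\theta$ be a withdrawal test satisfying (E7) and (E8). By Lemma 5, it agrees with some $\theta_{ij}$ on uniform pairs. The following violations of (E8) involve only uniform pairs. In each, $N'\rhd N$ and $N\rhd Y$ hold, but $N'\rhd Y$ does not.

| Test | Rows | $N$ | $N'$ | $Y$ |
|---|---|---|---|---|
| $\theta_{03}$ | $\langle xy,z\rangle,\ \langle z,xy\rangle$ | $z$ | $yz$ | $x$ |
| $\theta_{05}$ | $\langle z,x\rangle$ | $z$ | $xz$ | $x$ |
| $\theta_{1j}$, $1\le j\le4$ | $\langle y,x,z\rangle$ | $z$ | $yz$ | $x$ |

So $\theta_{ij}$ is one of the six listed tests. By Lemma 3, it remains to prove agreement on a pair whose two events have equal rank. Let its profile be $\pi$. Replace the pair by the one provided by Lemma 6, and write $U=U_0\cup U_1$ and $Z=Z_0\cup Z_1$.

Consider first the inner verdict. By (E4) and (E1), $U\cup Z\rhd U_a\cup Z_b$ for some $a,b$. Since $\mathrm{in}(\pi^*)=1$, we have $U_a\cup Z_b\rhd U_a$. Then (E8) gives $U\cup Z\rhd U_a$, and (E1) gives $U\cup Z\rhd U$. Thus the inner verdict of $\theta$ is 1 on every pair of equal rank, in every frame, as is that of $\theta_{ij}$.

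Next we show that the outer verdict equals $\mathrm{out}(\pi^*)$. If $Z\rhd U$, then (E1) and (E7) give $Z_b\rhd U_a$ for some $a,b$, so $\mathrm{out}(\pi^*)=1$. Conversely, suppose that $\mathrm{out}(\pi^*)=1$, so that $Z_0\rhd U_0$. The previous paragraph, applied to $(Z_0,Z_1)$, gives $Z\rhd Z_0$. By (E8), $Z\rhd U_0$, and by (E1), $Z\rhd U$.

Finally, neither $\pi$ nor $\pi^*$ is $\{+\}$ or $\{-\}$, and one contains $\sim$ exactly when the other does. Since $j\ne3$, the test $\theta_{ij}$ gives them the same outer verdict. ∎

**Proof of Proposition 3.** Each enlarged class contains all frames. A flat test of the stated kind therefore has, on every profile, the verdicts of one of the six tests of Proposition 2. Lemma 3 and the flat part of Lemma 4 use only (a) and (c), so the test is equivalent to that one throughout the enlarged class. It remains to see which of the six still satisfy the postulates. Note that the table construction, applied to arbitrary rows, yields (a)–(d) and (e.1).

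(A) Under (e.2′), Arrow's theorem still applies to $\bigcup_s f(s,\cdot)$, so $\rho$ exists and (2) holds. For the five tests other than $\theta_{02}$, the proofs of Lemma 2, (E7) and (E8) need nothing more.

Now take the rows $\langle x,yz\rangle,\langle y,z,x\rangle,\langle z,x,y\rangle$. Each point comes first in some row, so (e.2′) holds. We have ${\sim}\in\pi(y,z)$ and $\pi(xy,z)=\{+,-\}$. Under $\theta_{02}$, therefore, $z\rhd y$ holds and $z\rhd xy$ fails, contrary to (E1).

(B) The proofs for $\theta_{10}$ and $\theta_{15}$ use only (a). For the other four tests, take the rows $\langle y,x,z\rangle,\langle x,z,y\rangle$. Then $xyz\rhd yz$ and $yz\rhd z$ hold, but $xyz\rhd z$ fails, contrary to (E8). ∎

**Proof of Proposition 4.** Assume (A), and write $R=R_{02}$. By Proposition 2, only (T), (W) and (S) need proof. Let $N=\Vert\neg\phi\Vert$ and $Y=\Vert\neg\psi\Vert$. By (A2), $\phi\in K\div(\phi\wedge\psi)$ holds exactly when $\rho(Y)<\rho(N)$. This gives (T).

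If $\psi\in K\div\phi$, then $Y$ misses $R(N)$. So $Y$ misses $B$ and $\rho(Y)\ge\rho(N)$, which gives (W). If also $\psi\notin K\div(\phi\wedge\psi)$, the two ranks are equal, and no member of $m(Y)$ is tied with a member of $m(N)$. By the symmetry of $\approx$, $N$ misses $R(Y)$. This gives (S).

Now assume (B). Let $\Omega$ be the finite set of truth assignments. For nonempty $N\subseteq\Omega$, let $R(N)$ be the set of assignments satisfying $K\div\phi$, where $\phi$ is false exactly on $N$. By (K−6) this is well defined, and by (K−1) it determines $\div$.

Put $m(N)=R(N)\cap N$, which is nonempty by (K−4). Let $N\subseteq E$. Postulate (T), applied to formulas false exactly on $\{x\}$, $N$ and $E$ for $x\in N$, gives $m(E)\cap N\subseteq m(N)$. If $N$ meets $m(E)$, then (K−8) gives

$$R(N)\subseteq R(E), \tag{A3}$$

and hence $m(N)\subseteq m(E)$. By Arrow's theorem, $m$ selects the elements of least rank under some $\rho$. By (K−2) and (K−3), the lowest level is the set $P_0$ of assignments satisfying $K$, and $R(N)=P_0$ whenever $N$ meets $P_0$.

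Write $y\approx x$ if $\rho(y)=\rho(x)$ and $y\in R(\{x\})$. This relation is reflexive by (K−4) and symmetric by (S). We claim that

$$R(N)=\{y:\rho(y)<\rho(N)\}\cup\{y:y\approx x\text{ for some }x\in m(N)\}. \tag{A4}$$

*Case 1: $\rho(y)<\rho(N)$.* Then $N$ misses $R(N\cup\{y\})$, so $y\in R(N)$ by (W).

*Case 2: $\rho(y)>\rho(N)$.* By (A3), $R(N)\subseteq R(N\cup\{y\})$. The latter set does not contain $y$, so $y\notin R(N)$.

*Case 3: $\rho(y)=\rho(N)$.* If $y\approx x$ with $x\in m(N)$, then $y\in R(N)$ by (A3). Conversely, let $y\in R(N)$. Since $N$ meets $R(N\cup\{y\})$, postulate (S) shows that $N$ meets $R(\{y\})$, say in $x$. By Case 2, $\rho(x)\le\rho(y)$. Hence $x\in m(N)$ and $x\approx y$. This proves (A4).

Form a table on $P=\Omega\setminus P_0$ with the levels of $\rho$. For all $x\approx y$ in $P$, including $x=y$, take a row that respects the levels, has $\{x,y\}$ as the first class of its level, and has only singleton classes otherwise. If $P$ is empty, take one empty row. These rows satisfy (i) and (iii).

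Build the frame of this table with additional points $P_0$, and give each state the truth assignment in its first coordinate. The model has belief set $K$ and realizes every assignment. Its ties on $P$ are exactly those of $\approx$. By Lemma 2 and (A4), $\theta_{02}$ defines $\div$ in it. ∎
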